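# Rank aggregation narrows approximate nearest neighbor search to two candidates in every norm on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Categories and Subject Descriptors:** E.1 [**Data structures**].

**General Terms:** Algorithms, theory.

**Keywords:** Nearest neighbor, rank aggregation, score aggregation, normed spaces.

In this note, we determine how much accuracy nearest neighbor search loses when it uses the *ranks* of points along linear projections instead of their *scores*.

Let $D$ be a collection of $n\ge2$ points in $\mathbb R^d$, with repetitions allowed, and let $q$ be a query. A *voter* is a vector $r$. Its list sorts $D$ by increasing $|r\cdot x-r\cdot q|$, breaking ties by a fixed order of $D$. Fagin, Kumar and Sivakumar [5] proposed returning the point of least median rank. The corrigendum [1] showed that this need not be a $1+\epsilon$ nearest neighbor, and repaired the algorithm by switching to scores.

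For the Euclidean norm the switch can be avoided, since pairwise majorities give $1+\epsilon$, as shown by Kleinberg [9]. Scores, however, work in every norm, because the signed scores of $d$ coordinate voters determine $x-q$. What can ranks do in other norms?

A *rank rule* is an algorithm that chooses voters and learns about $q$ only through their lists. For linearly independent $u,v$ in $X=(\mathbb R^d,\|\cdot\|)$, put

$$A(u,v)=\sup_{t>0}\frac{\|u+tv\|}{\|u-tv\|},\qquad \kappa(X)=\sup_{u,v}\ \min\{A(u,v),\,A(u,-v)\}.$$

Our result is the following.

> **Main Theorem.** *Let $X$ be a real normed space of finite dimension $d\ge2$, and let $0<\epsilon<1$. There is a rank rule with $\mathrm{poly}(d/\epsilon)\log n$ random voters that, for each fixed $D$ and $q$, does the following with probability at least $1-1/n$.*
>
> *(a) It names at most two points, one of which is a $1+\epsilon$ nearest neighbor of $q$.*
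>
> *(b) It selects one of them that is a $(1+\epsilon)\kappa(X)$ nearest neighbor of $q$.*
>
> *No rank rule that returns one point achieves a factor below $\kappa(X)$ with probability above $1/2$ on all inputs, however many voters it uses.*
>
> *Moreover, $1\le\kappa(X)\le\sqrt2$, with $\kappa(X)=1$ exactly for inner product spaces, and $\kappa(\ell_p^d)=2^{|1/p-1/2|}$ for $1\le p\le\infty$.*

Thus the entire loss comes from a single choice between two points, and it does not grow with $n$ or $d$. Majority voting cannot give this result: in $\ell_\infty^d$ it errs by a factor $\Omega(\sqrt d)$ under every distribution of voters (Claim 1.3). For $\ell_p$ with $1\le p\le2$, we also obtain (a) and (b) with probability $0.99$ from a number of voters that is polylogarithmic in $n$ and independent of $d$ (Corollary 2.6).

Our rule uses the directions of the voters, but not the coordinates of the data. It reads the whole lists and our polynomials have large degree, so we make no claim of fast query time.

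The closest earlier results that we know are the Euclidean ones above and Indyk's stable projections [7], which extend median scores to $\ell_p$ for $p\le 2$. We borrow a second-moment spectral estimator from one-bit phase retrieval and subspace learning [3, 4]. Locating a point from Euclidean comparisons between known random points is studied in [10]. The constant $\kappa$ is a relative of the James constant [6]. The main new ingredient is the composition of three reflections in Section 2.

Below, we give the lower bound and evaluate $\kappa$, and then present the algorithm.

## 1. A COUNTEREXAMPLE

When a query slides along a ray from the midpoint of two data points, no voter changes its order of those points. In a non-Euclidean norm, the nearer point can nevertheless change. For example, take the following points in the $\ell_1$ plane:

- data points $v=(-12,30)$ and $-v$;
- a query $q=(-72,-30)$, at distances $120$ and $84$ from them;
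- a query $q'=q/6$, at distances $35$ and $49$ from them.

The two queries produce the same lists, and either answer is off by a factor of at least $1.4$ for one of them. In general we have the following.

**Claim 1.1.** *Let $1\le\lambda<\kappa(X)$ and $n\ge2$. There are a dataset $D$ and two queries such that every rank rule, even one that knows $D$, fails to return a $\lambda$ nearest neighbor with probability at least $1/2$ on one of the queries.*

*Proof.* After rescaling $v$, the definition of $\kappa$ gives $u,v$ and $t>0$ with $\|u+v\|>\lambda\|u-v\|$ and $\|u-tv\|>\lambda\|u+tv\|$. Let $D$ consist of copies of $v$ and of $-v$. Only $-v$ is acceptable for the query $-u$, and only $v$ is acceptable for the query $-u/t$. Since

$$(r\cdot(v-q))^2-(r\cdot(-v-q))^2=-4(r\cdot v)(r\cdot q),$$

every voter has the same list for both queries. □

**Claim 1.2.** *We have $1\le\kappa(X)\le\sqrt2$, with $\kappa(X)=1$ iff the norm comes from an inner product. Also $\kappa(\ell_p^d)=2^{|1/p-1/2|}$ for $0<p\le\infty$, where $\kappa$ is defined by the same formula when $p<1$.*

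*Proof.* Letting $t\to0$ shows that $A\ge1$. Write

$$x=u+v,\quad y=u-v,\quad x'=(u+tv)/\sqrt t,\quad y'=(u-tv)/\sqrt t .$$

Then $\kappa$ is the supremum of $\min\{\|x\|/\|y\|,\ \|y'\|/\|x'\|\}$ over $u,v,t$. With $\alpha=\frac{t-1}{t+1}$ and $\beta=\frac{2\sqrt t}{t+1}$, substitution gives

$$x=\alpha y+\beta x',\qquad y'=\beta y-\alpha x',\qquad \alpha^2+\beta^2=1. \tag{1}$$

Hence $\|x\|+\|y'\|\le\sqrt2\,(\|y\|+\|x'\|)$ in any norm, and so $\kappa\le\sqrt2$.

By (1), $x_j^2+y_j'^2=y_j^2+x_j'^2$ in each coordinate $j$. For $p<\infty$, comparing $\ell_p$ with $\ell_2$ in the plane gives

$$|x_j|^p+|y'_j|^p\le2^{|1-p/2|}\,(|y_j|^p+|x'_j|^p).$$

Summing over $j$ yields $\kappa(\ell_p^d)\le2^{|1/p-1/2|}$. For equality take $t=3+2\sqrt2$, so that $\alpha=\beta=1/\sqrt2$. Any independent $y,x'$ arise from some $u,v$. Use $y=(1,0)$ and $x'=(0,1)$ if $p\le2$. Use $y=(1,1)$ and $x'=(1,-1)$ if $2\le p\le\infty$.

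In an inner product space, $\|u+tv\|^2-\|u-tv\|^2=4t\langle u,v\rangle$ has the same sign for all $t>0$, so $\kappa=1$.

For the converse, James [8] proved that a norm comes from an inner product if $\|u+v\|=\|u-v\|$ always implies $\|u+tv\|=\|u-tv\|$ for all real $t$. Any other norm therefore has $u,v$ and $t>0$ with $\|u+v\|=\|u-v\|$ and $\|u-tv\|>\|u+tv\|$. These $u,v$ are necessarily independent. Add a small positive multiple of $u+v$ to both. This lengthens $u+v$, fixes $u-v$, and preserves the strict inequality. Thus $\kappa>1$. □

The next claim shows why the algorithm must do more than follow the majority.

**Claim 1.3.** *For every distribution of nonzero voters in $\mathbb R^d$, there are $x,y$ with $\|x\|_\infty\le1$, $\|y\|_\infty=\sqrt d/150$, and $\Pr_r[\,|r\cdot y|<|r\cdot x|\,]\ge0.9$.*

*Proof.* Fix $r$, scaled to Euclidean length 1. Draw $x$ uniformly from $[-1,1]^d$, and let $y$ be $\sqrt d/150$ times a random coordinate vector. Hyperplane sections of the unit-volume cube have volume at most $\sqrt2$ [2]. So $r\cdot x$ has density at most $1/\sqrt2$, and $\Pr[|r\cdot x|\le1/30]<0.05$. At most $d/25$ coordinates of $r$ exceed $5/\sqrt d$ in absolute value, so $\Pr[|r\cdot y|>1/30]\le0.04$. Now average over $r$ and fix a suitable pair $x,y$. □

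## 2. A NEW ALGORITHM

Translate so that $q=0$, and write $|\cdot|$ for Euclidean length. The votes between two points $x,y$ reveal the lines through $x+y$ and $x-y$. They do not reveal $x$ or $y$, but they do give, up to sign, the oblique reflection that exchanges them. So if we knew one point $a$, we could recover the others, up to sign, by reflecting it.

To find $a$, we compose the reflections around a triangle $a\to b\to c\to a$. The result has $a$ as an eigenvector. Because the number of reflections is odd, it cannot be close to $\pm I$, and this leaves only two possibilities for the line through $a$. Pairs whose vote is too lopsided to estimate a reflection are handled separately.

For Corollary 2.6 we work in slightly greater generality. Let $\|\cdot\|$ be continuous and positive away from $0$, with $\|\tau x\|=|\tau|\,\|x\|$. Suppose that, for some $0<\gamma\le1/10$,

$$|\tau|\le1\ \text{ and }\ |y-\tau x|\le10\gamma|x|\quad\Longrightarrow\quad\|y\|\le(1+\epsilon)\|x\|. \tag{2}$$

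Applying (2) in both directions gives

$$|y\pm x|\le\gamma|x|\quad\Longrightarrow\quad(1+\epsilon)^{-1}\|x\|\le\|y\|\le(1+\epsilon)\|x\|. \tag{3}$$

For a norm, John's theorem provides coordinates in which $|x|\le\|x\|\le\sqrt d\,|x|$. Then (2) holds with $\gamma=\epsilon/(10\sqrt d)$.

Given voters $r_1,\dots,r_m$ and two members $x,y$ of $D$, let $win(x,y)$ be the fraction of lists in which $x$ precedes $y$. Let $\sigma_i=-1$ if $x$ precedes $y$ in list $i$, and $\sigma_i=1$ otherwise. Define

$$H(x,y)=\frac1m\sum_{i=1}^m\sigma_i\,(r_ir_i^T-I).$$

Call the pair *contested* if $\gamma<win(x,y)<1-\gamma$. For such a pair, let $f_1,f_2$ be orthonormal eigenvectors of $H(x,y)$ for its largest and smallest eigenvalues. With $\theta=\frac\pi2\,win(x,y)$, set

$$\hat u=\cos\theta\,f_1+\sin\theta\,f_2,\qquad \hat v=\cos\theta\,f_1-\sin\theta\,f_2,$$

$$R_{xy}=\tan\theta\;f_2f_1^T+\cot\theta\;f_1f_2^T .$$

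We call the span of $f_1,f_2$ the *plane* of $R_{xy}$. The map $R_{xy}$ fixes $\hat u$, negates $\hat v$, and vanishes on the orthogonal complement of its plane. Its operator norm is at most $\cot(\pi\gamma/2)\le1/\gamma$. We also put $R_{xx}=I$. The algorithm appears in Fig. 1.

---

**Preprocessing.** Let $\eta=c_0\gamma^8$, for a small absolute constant $c_0$, and let $\delta$ be the allowed failure probability. Draw $m=O(\eta^{-2}(d+\log(n/\delta)))$ independent voters from $N(0,I)$.

**Query.** Input: the $m$ ranked lists.

1. Choose $a$ with $win(x,a)\le2/3$ for all other $x\in D$. Let $N$ be the set of other points with $win(x,a)>\gamma$. If $N$ is empty, shortlist and return $a$.
2. Choose $b\in N$ with $win(x,b)\le2/3$ for all other $x\in N$. Choose another $c\in N$ with $win(c,b)>\gamma$. If there is no such $c$, shortlist $a,b$ and go to step 5.
3. Let $E$ be the plane of $R_{ba}$, and let $P$ be the orthogonal projection onto $E$. Form the map $T=PR_{ca}R_{cb}R_{ba}$ from $E$ to $E$. For $s=\pm1$, let $a_s$ be a unit vector of $E$ minimizing $|(T-sI)a_s|$.
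4. For $s=\pm1$, let $z_s$ minimize $\|R_{xa}a_s\|$ over $x\in N\cup\{a\}$. Shortlist $z_{+1}$ and $z_{-1}$.
5. Let $x,y$ be the shortlisted points. If they are the same, return that point. If the pair is not contested, return its majority winner. Otherwise, using the $\hat u,\hat v$ of this pair, return $x$ if $A(\hat u,\hat v)\le A(\hat u,-\hat v)$, and $y$ if not.

---

*Figure 1: The rank rule. Steps 1–4 produce the shortlist, and step 5 selects from it.*

**Theorem 2.1.** *Assume (2), and fix $D$ and $q$. With probability at least $1-\delta$, the shortlist of Fig. 1 contains a $(1+\epsilon)^3$ nearest neighbor, and the returned point is a $(1+\epsilon)^5\kappa$ nearest neighbor.*

The Main Theorem follows from this and Claims 1.1 and 1.2, by taking $\delta=1/n$ and rescaling $\epsilon$. The number of voters is $O(d^8(d+\log n)/\epsilon^{16})$.

We need four lemmas. In them and in the proof of the theorem, the constants in $O(\cdot)$ are absolute, and vector errors are measured in Euclidean length. For $x\ne\pm y$, write

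$$x=\alpha u+\beta v,\qquad y=\alpha u-\beta v,\qquad \alpha,\beta>0,\quad |u|=|v|=1,$$

and let $\phi\in[0,\pi]$ be the angle between $u$ and $v$. If $0<\phi<\pi$, define orthonormal $e_1,e_2$ by

$$u=\cos\tfrac\phi2\,e_1+\sin\tfrac\phi2\,e_2,\qquad v=\cos\tfrac\phi2\,e_1-\sin\tfrac\phi2\,e_2 .$$

If $x=\pm y$, the tie-breaking order decides every vote, so $win(x,y)\in\{0,1\}$.

**Lemma 2.2.** *If $x\ne\pm y$, then $\mathbf E\,win(x,y)=\phi/\pi$. If also $0<\phi<\pi$, then*

$$\mathbf E\,H(x,y)=\tfrac2\pi\sin\phi\;(e_1e_1^T-e_2e_2^T).$$

*With probability at least $1-\delta$, every $win(x,y)$ is within $\eta$ of its expectation, and so is every $H(x,y)$ in operator norm.*

*Proof.* Almost surely $\sigma=\mathrm{sign}((r\cdot u)(r\cdot v))$, which settles the cases $\phi\in\{0,\pi\}$. Otherwise extend $e_1,e_2$ to an orthonormal basis, and write the first two coordinates of $r$ as $(\ell\cos\psi,\ell\sin\psi)$. Then $\sigma=\mathrm{sign}(\cos2\psi+\cos\phi)$. So $\sigma=-1$ exactly when $\psi$ is within $\phi/2$ of $\pi/2$ modulo $\pi$, which has probability $\phi/\pi$.

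Since $\sigma$ is even in each coordinate, $\mathbf EH$ is diagonal. Since $\sigma$ is independent of $\ell$ and of the remaining coordinates, the first two diagonal entries sum to zero and the others vanish. The difference of the first two is

$$\mathbf E[\sigma\ell^2\cos2\psi]=-\frac4\pi\int_{(\pi-\phi)/2}^{(\pi+\phi)/2}\cos2\psi\,d\psi=\frac4\pi\sin\phi .$$

For a fixed unit vector $z$, the variable $\sigma((r\cdot z)^2-1)$ has subexponential norm $O(1)$. By Bernstein's inequality, $|z^T(H-\mathbf EH)z|>\eta/2$ has probability at most $2e^{-\Omega(\eta^2m)}$. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere, and there is such a net of size at most $9^d$ (see [11] for these facts). Hoeffding's inequality handles $win$. A union bound over the net and the pairs finishes the proof. □

From now on we assume that the event in Lemma 2.2 holds. We first show that the loser of a lopsided vote can be discarded.

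**Lemma 2.3.** *If $win(x,y)\le\gamma$, then $\|y\|\le(1+\epsilon)\|x\|$.*

*Proof.* We may assume $x\ne\pm y$. Then $|u-v|\le\phi\le\pi(\gamma+\eta)\le5\gamma$. In particular $u\cdot v\ge0$, so $|x|\ge\beta$. For $\tau=\frac{\alpha-\beta}{\alpha+\beta}$, we have $y-\tau x=(1+\tau)\beta(u-v)$. This vector has length at most $10\gamma|x|$, so (2) applies. □

Next we show that a contested vote reveals the reflection. Put $\rho=\eta/\gamma^3$.

**Lemma 2.4.** *Let $x,y$ be contested, and let $\mu=\min\{|x|,|y|\}$. Then $\mu>0$, and the following hold, with the signs chosen separately.*

*(i) The lengths $|x|$ and $|y|$ are within a factor $2/\gamma$ of each other.*

*(ii) For some $\alpha,\beta>0$, we have $\alpha\hat u+\beta\hat v=\pm x+O(\gamma\rho\mu)$ and $\alpha\hat u-\beta\hat v=\pm y+O(\gamma\rho\mu)$.*

*(iii) $R_{xy}x=\pm y+O(\rho\mu)$ and $R_{xy}y=\pm x+O(\rho\mu)$.*

*Proof.* We have $x\ne\pm y$ and $\gamma/2\le\phi/\pi\le1-\gamma/2$, so $\sin\phi\ge\gamma$. Hence both $|x|$ and $|y|$ lie between $\gamma\max\{\alpha,\beta\}$ and $2\max\{\alpha,\beta\}$. This gives (i).

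The two extreme eigenvalues of $\mathbf EH$ are each separated from the rest of its spectrum by at least $2\gamma/\pi$. By the Davis–Kahan theorem [11], a symmetric perturbation of norm $\eta$ moves a unit eigenvector with gap $g$ by $O(\eta/g)$, up to sign. So $f_j=\pm e_j+O(\eta/\gamma)$ for $j=1,2$.

Replacing $y$ by $-y$ swaps $u$ and $v$, and so negates $e_2$ alone. Negating both $x$ and $y$ negates both $e_1$ and $e_2$. Neither change affects the lists, so we may assume both signs are positive.

Since $|\theta-\phi/2|\le\pi\eta/2$, we obtain $\hat u=u+O(\eta/\gamma)$ and $\hat v=v+O(\eta/\gamma)$. Together with $\max\{\alpha,\beta\}\le\mu/\gamma$, this gives (ii). Finally, $R_{xy}$ exchanges the two vectors $\alpha\hat u\pm\beta\hat v$ and has norm at most $1/\gamma$, which gives (iii). □

The last lemma is the key to the algorithm. It needs no assumption on the relative position of the three planes.

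**Lemma 2.5.** *For each $s=\pm1$, the map $T-sI$ on $E$ has operator norm at least $1/5$.*

*Proof.* Let $E_1=E$, $E_2$ and $E_3$ be the planes of $R_{ba}$, $R_{cb}$ and $R_{ca}$. Fix an orthonormal basis of each $E_i$, and let $B_i\in\Lambda^2\mathbb R^d$ be the wedge product of that basis. Each $B_i$ is a unit vector. In these bases, orthogonal projection from $E_i$ to $E_j$ has determinant $\lambda_{ij}=\langle B_i,B_j\rangle$.

The map $T$ reflects in $E_1$, projects to $E_2$, reflects there, projects to $E_3$, reflects there, and projects back to $E_1$. Each reflection has determinant $-1$. Therefore

$$\det T=-\lambda_{12}\lambda_{23}\lambda_{31}.$$

The Gram determinant of $B_1,B_2,B_3$ is nonnegative, that is,

$$1+2\lambda_{12}\lambda_{23}\lambda_{31}-\lambda_{12}^2-\lambda_{23}^2-\lambda_{31}^2\ge0 .$$

Hence $\det T\le1/2$.

Suppose $T-sI$ had norm below $1/5$. Then both eigenvalues of $sT$ would lie within $1/5$ of $1$. Whether they are real or complex conjugates, this would give $\det T=\det(sT)\ge16/25$, a contradiction. □

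*Proof of Theorem 2.1.* We first check that $a$ and $b$ exist. In any nonempty subset of $D$, let $y$ be the point of least Euclidean length, taking the first in the tie-breaking order if there are several. Let $x$ be another point of the subset. If $x=\pm y$, then $win(x,y)=0$. Otherwise $4\alpha\beta\,u\cdot v=|x|^2-|y|^2\ge0$, so $\phi\le\pi/2$ and $win(x,y)\le1/2+\eta\le2/3$.

By Lemma 2.3,

$$\|a\|\le(1+\epsilon)\|x\|\qquad\text{for all }x\notin N. \tag{4}$$

This settles the case where $N$ is empty. If there is no $c$, the same lemma gives $\|b\|\le(1+\epsilon)\|x\|$ for all $x\in N$. Then one of $a,b$ is a $1+\epsilon$ nearest neighbor.

Suppose now that $c$ exists. The pair $(c,b)$ and all pairs $(x,a)$ with $x\in N$ are contested. In particular $a\ne0$, and we scale so that $|a|=1$. By Lemma 2.4(i), $\gamma/2\le|x|\le2/\gamma$ for all $x\in N$. Three applications of Lemma 2.4(iii) give

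$$R_{ba}a=\pm b+O(\rho),\qquad R_{cb}R_{ba}a=\pm c+O(\rho/\gamma),$$

$$R_{ca}R_{cb}R_{ba}a=sa+O(\rho/\gamma^2)$$

for some sign $s$, which we now fix. Since $R_{ba}P=R_{ba}$, it follows that $(T-sI)Pa=O(\rho/\gamma^2)$.

The vector $a_s$ is a right singular vector of $T-sI$ for its smaller singular value. By Lemma 2.5, the larger singular value is at least $1/5$. So the component of $Pa$ orthogonal to $a_s$ has length $O(\rho/\gamma^2)$. Also $Pa=a+O(\rho)$ by Lemma 2.4(ii). As $a$ and $a_s$ are unit vectors,

$$a_s=\pm a+O(\rho/\gamma^2).$$

Applying Lemma 2.4(iii) once more, we get, for every $x\in N\cup\{a\}$,

$$R_{xa}a_s=\pm x+O(\rho/\gamma^3).$$

Since $|x|\ge\gamma/2$, the error is $O(\rho/\gamma^4)|x|=O(c_0\gamma)|x|$. This is at most $\gamma|x|$ when $c_0$ is small. By (3), $\|R_{xa}a_s\|$ is then within a factor $1+\epsilon$ of $\|x\|$. Hence $\|z_s\|\le(1+\epsilon)^2\|x\|$ for all $x\in N\cup\{a\}$. By (4), $z_s$ is a $(1+\epsilon)^3$ nearest neighbor in $D$.

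It remains to analyze step 5. If the pair is not contested, Lemma 2.3 shows that this step loses a factor of at most $1+\epsilon$. Otherwise, suppose that $x$ is returned; the other case is symmetric. Then

$$A(\hat u,\hat v)=\min\{A(\hat u,\hat v),A(\hat u,-\hat v)\}\le\kappa .$$

Lemma 2.4(ii) and (3) now give

$$\frac{\|x\|}{\|y\|}\le(1+\epsilon)^2\,\frac{\|\alpha\hat u+\beta\hat v\|}{\|\alpha\hat u-\beta\hat v\|}\le(1+\epsilon)^2\kappa .$$

So the returned point is a $(1+\epsilon)^5\kappa$ nearest neighbor. □

For $\ell_p$ with $p\le2$, we can remove the dependence on $d$. We use a one-sided dimension reduction, following an idea of Indyk [7].

**Corollary 2.6.** *Fix $1\le p\le2$ and $0<\epsilon<1$. In $\ell_p^d$, for each fixed $D$ and $q$, parts (a) and (b) of the Main Theorem hold with probability at least $0.99$ using $C(p,\epsilon)(\log n)^{O(1)}$ voters.*

*Proof.* Choose $p'\in[1/2,p)$ with $2^{1/p'}\le(1+\epsilon)2^{1/p}$. Let $G$ be a $k\times d$ matrix of independent copies of a symmetric $p$-stable variable $Z$. The coordinates of $Gx$ are independent and distributed as $\|x\|_pZ$, and $M=\mathbf E|Z|^{p'}$ is finite. Take $k=\lceil C'(p,\epsilon)\log n\rceil$, with $C'$ large.

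Truncate $|Z|^{p'}$ at a level that retains a $1-\epsilon/2$ fraction of its mean. Hoeffding's inequality and a union bound show that, with probability $0.999$,

$$\|Gx\|_{p'}^{p'}\ge(1-\epsilon)Mk\,\|x\|_p^{p'}\qquad\text{for all }x\in D.$$

By the weak law of large numbers, with probability $0.999$ a fixed nearest neighbor $x^*$ satisfies

$$\|Gx^*\|_{p'}^{p'}\le(1+\epsilon)Mk\,\|x^*\|_p^{p'} .$$

Thus a $\lambda$ nearest neighbor among the images in $\ell_{p'}^k$ is a $(1+O(\epsilon))\lambda$ nearest neighbor in $D$.

The function $\|\cdot\|_{p'}^{1/2}$ is subadditive, and $|w|\le\|w\|_{p'}\le k^{3/2}|w|$. So (2) holds in $\ell_{p'}^k$ with $\gamma=\epsilon^2/(90k^{3/2})$. Apply Theorem 2.1 to the images, with $\delta=0.001$. Its lists are those of the voters $G^Tr_i$ on the original data. By Claim 1.2, $\kappa(\ell_{p'}^k)\le(1+\epsilon)\kappa(\ell_p^d)$. Rescaling $\epsilon$ completes the proof. □

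We close with two remarks. First, the algorithm takes polynomially many real arithmetic operations, eigenvector computations and norm evaluations, once coordinates satisfying (2) are given. In step 5, it suffices to try $t=\tan\psi$ for $\psi$ in a grid of spacing $\gamma^2/2$ in $(0,\pi/2)$. The vectors $\cos\psi\,\hat u\pm\sin\psi\,\hat v$ have length at least $\gamma$, so by (3) this costs a further factor of at most $(1+\epsilon)^2$.

Second, the twofold ambiguity in step 3 can persist among any number of distinct points. Take $q=0$, and compare the datasets $\{(t_i,1/t_i)\}$ and $\{(t_i,-1/t_i)\}$ for distinct $t_i>0$. For a voter $(g,h)$, corresponding squared scores differ by the constant $4gh$. The two datasets therefore produce identical lists for every voter.
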